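# Ordered Experts: Sharp Sample Complexity of Active Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner who evaluates $n$ experts on $d$ tasks by adaptive noisy queries, knowing that of any two experts, one is at least as good as the other on every task. Saad, Verzelen and Carpentier bounded the cost of ranking the experts, and of finding the best one, with a polylogarithmic gap between upper and lower bounds. We close this gap. For two experts, we determine up to universal constants the optimal mean and the optimal high-probability bound on the number of queries, for every profile of gaps and every error probability $\delta\le1/10$. Both involve the weak $\ell_2$ norm of the gaps where the Euclidean norm was expected. For $n$ experts, we determine the worst-case cost in terms of the usual complexity $H$. Ranking takes of order $H\log(nd/\delta)$ queries on average, and finding the best expert takes of order $H\log(d/\delta)$. Algorithms that know nothing about the instance attain these rates, up to an additive iterated-logarithm term that is already needed for one task.

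## 1 Introduction

In active ranking, a learner has to order several candidates, called "experts", from noisy evaluations that she requests one at a time. She may stop whenever she wants, but her answer must be right with probability at least $1-\delta$. An algorithm is judged by its "sample complexity", the number of evaluations that it uses. When an expert is described by a single number, two experts at distance $\Delta$ are separated with about $\Delta^{-2}\log(1/\delta)$ evaluations. In many applications, however, an expert is described by its performance on many tasks.

Think of workers on a crowdsourcing platform. A more skilled worker does at least as well on every type of question, but most types are too easy or too hard to reveal a difference. The learner can spread her queries over the tasks and average the results, or she can search for a task with a large difference and concentrate on it. The right compromise depends on how many tasks are informative, which she does not know.

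Saad, Verzelen and Carpentier [17] formalized this problem. They measure the difficulty of a pair of experts by $d/\|x\|_2^2$, where $x$ is the vector of differences between their performances. Writing $H$ for the sum of these quantities over the relevant pairs, they showed that $H\log(1/\delta)$ queries suffice with probability $1-\delta$, up to a factor polylogarithmic in the parameters of the problem. Their minimax lower bound has no such factor. This leaves open whether the search for informative tasks has any cost beyond $H$, and what that cost is.

**Our results** We answer both questions. Let $L=\log(1/\delta)$, and let $x_1\ge\dots\ge x_d$ be the sorted differences between two experts. The optimal sample complexities are as follows, up to universal constants.

| | Mean | $(1-\delta)$-quantile |
|---|---|---|
| Two experts, every $x$ | $\displaystyle\min_s\frac{d/s+L}{x_s^2}$ | $\displaystyle\frac{dL}{\sum_{s\le L}x_s^2+\max_s sx_s^2}$ |
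| Best expert, worst case given $H$ | $H\log(d/\delta)$ | $HL\log(e+d/L)$ |
| Ranking, worst case given $H$ | $H\log(nd/\delta)$ | $H\big(\log n+L\log(e+d/L)\big)$ |

The first line is attained by an algorithm that is tuned to $x$ and correct on all instances. The other two are attained without any knowledge of the instance. They hold for all $H$ between a polynomial in $(n,d)$ and $e^{d/\delta}$. For larger $H$, our upper bounds have an additive term $H\log\log H$, which such algorithms cannot avoid [6]. We also show that, for two experts and in this range, the price of not knowing $x$ is a factor of order $\log(e+d/L)$ on the quantile.

The main new tool is a lower bound on the likelihood of a randomly permuted signal under adaptive sampling. It shows that evidence from gaps of very different sizes cannot be collected with the same queries.

**Related works** For $d=1$, finding the best expert is best arm identification [4, 11], whose instance-wise complexity was recently determined up to constants [1, 19]. Searching many arms for one that departs from a reference value is studied in [2, 9, 12, 14], and a related trade-off between the number and the size of the gaps arises in dueling bandits [16]. To our knowledge, none of these works characterizes the cost of an arbitrary profile of gaps up to constants.

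Our algorithms reuse several known ideas. The statistic of our first test is the one that Jedor, Louëdec and Perchet [10] use to eliminate a dominated category of arms, and we combine it with the repeated thinning of distilled sensing [8]. Random brackets of different sizes appear in [9, 12, 15, 17]. Tournaments of increasing accuracy come from [4, 5, 7], elimination against a champion from [11], and the interleaving of copies of an algorithm from [3]. Like [17], we rank by binary insertion. Exchanging arms in lower bounds over permutations is an idea of [18].

## 2 Model

There are $n\ge2$ experts and $d\ge1$ tasks. Expert $a$ has an unknown row of means $\mu^a\in[0,1]^d$. At each step, the learner queries a pair $(a,j)$ and observes $\mu^a_j$ plus an independent centered 1-sub-Gaussian noise. After a random number $\tau$ of queries, she stops and answers.

Throughout, $\delta\le1/10$, $L=\log(1/\delta)$, and $c,C$ denote positive universal constants. We set
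$$\varphi(\ell)=\ell\log(e+d/\ell).$$
This function is increasing, with $\varphi(\ell)\ge\ell$ and $\varphi(t\ell)\le t\varphi(\ell)$ for $t\ge1$.

**Relation of dominance** We write $a\succeq b$ if $\mu^a_j\ge\mu^b_j$ for all $j$, and we assume that any two experts are comparable. In the analysis they are numbered so that $1\succeq2\succeq\dots\succeq n$. Let
$$\rho(a,b)=\frac{\|\mu^a-\mu^b\|_2}{\sqrt d},\qquad H_{a,b}=\frac1{\rho(a,b)^2}.$$
In the *best expert* problem, $\mu^1\ne\mu^2$, the answer is expert 1, and the complexity is $H=\sum_{i\ge2}H_{1,i}$. In the *ranking* problem, all rows are distinct, the answer is their order, and $H=\sum_{i<n}H_{i,i+1}$. The two problems coincide when $n=2$.

**Definition 1.** An algorithm is *$\delta$-correct* if, on every instance, it stops almost surely and errs with probability at most $\delta$. On a given instance, its *quantile* $\tau_\delta$ is the least integer $N$ such that $\mathbb P(\tau>N)\le\delta$.

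**Definition 2.** The *profile* of a two-expert instance is the vector $x$ obtained by sorting $\mu^1-\mu^2$ in decreasing order. We set
$$\Psi(x)=\min_{s:\,x_s>0}\frac{d/s+L}{x_s^2},\qquad\Phi(x)=\frac{dL}{\sum_{s\le\min(L,d)}x_s^2+\max_s sx_s^2}.$$

The quantity $\max_s sx_s^2$ is the squared weak $\ell_2$ norm of $x$. It is at most $\|x\|_2^2$, so $\Phi(x)\ge HL/2$.

**Example** Call $x$ *flat* if its nonzero entries share one value $\theta$. Then $\Psi(x)=H+L/\theta^2$ and $\Phi(x)\asymp HL$. If instead $x_s^2=1/s$, then $H\asymp d/\log(2d)$ and $\Psi(x)=d+L$. If $x_s^2=1/\max(s,L)$ and $L\le d$, then $\Phi(x)\asymp H\varphi(L)$. Profiles with the same Euclidean norm can therefore differ in difficulty by a logarithmic factor.

## 3 Lower bounds

In this section the noise is standard Gaussian. All proofs are given in the Appendix.

**Two experts** The first bound holds for each profile separately, so it applies even to an algorithm designed for that profile.

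**Theorem 3.1.** *For every profile $x$ and every $\delta$-correct algorithm, there is an instance with profile $x$ on which $\mathbb E[\tau]\ge c\Psi(x)$, and one on which $\tau_\delta\ge c\Phi(x)$.*

In these instances, one row is zero and the other is a permutation of $x$. The usual change of measure adds up the information brought by all the gaps, and this produces $\|x\|_2^2$. We show that a gap $x_k$ remains essentially hidden until its task has been examined at "resolution" $x_k^{-2}$. A task examined at resolution $U$ can reveal at most $U\max_s sx_s^2$ of the $d$ gaps. By Doob's inequality, the expected total resolution is at most five times the number of queries. This is where the weak norm comes from.

**Best expert** An algorithm that does not know the profile must share its resolution between scales. It then loses a logarithm even on flat gaps.

**Theorem 3.2.** *Let $h\ge16d$. Consider the instances in which the best row is flat, all other rows are zero, and $H_{1,i}=h$ for all $i\ge2$, so that $H=(n-1)h$. Every $\delta$-correct algorithm satisfies $\mathbb E[\tau]\ge cH\log(d/\delta)$ on one of them, and $\tau_\delta\ge cH\varphi(L)$ on one of them.*

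For $n=2$, these instances have $\Phi(x)\le HL$. Every single algorithm thus exceeds $\Phi(x)$ by a factor $c\log(e+d/L)$ on some profile.

**Ranking** A full ranking has one more source of difficulty, since many close pairs must be ordered correctly at the same time.

**Theorem 3.3.** *Let $H\ge32d+8n^3$. Every $\delta$-correct ranking algorithm satisfies $\mathbb E[\tau]\ge cH\log(nd/\delta)$ on some instance of complexity at most $H$, and $\tau_\delta\ge cH(\log n+\varphi(L))$ on some such instance.*

## 4 Algorithms and upper bounds

### 4.1 Testing dominance

Fix two experts $a,b$. In this subsection $x=\mu^a-\mu^b$ is not sorted, and either $x\ge0$ or $x\le0$. To *probe* task $j$ is to query both experts on it and take the difference. The result has mean $x_j$ and variance proxy 2. Our tests look for evidence that $a$ is strictly better than $b$, and *accept* when they find it. They always use fresh samples, and the bounds on their costs are deterministic.

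**Tournaments** Consider a list $S$ of items with a total preorder and a pseudo-metric $\rho$, such that $a\succeq b\succeq b'$ implies $\rho(a,b)\le\rho(a,b')$. A *match* of accuracy $\varepsilon\le1$ and confidence $u\ge1$ selects one of two items. If their distance is at least $\varepsilon$, it selects the better one with probability at least $1-e^{-u}$.

At level $t=1,2,\dots$, the procedure Knockout$(S,\varepsilon,u)$ pairs the remaining items, with at most one bye. It plays matches of accuracy $\varepsilon/(2t^2)$ and confidence $2tu$, and returns the last item left.

**Lemma 1.** *Suppose that a match costs at most $K(u)/\varepsilon^2$, where $K(tu)\le tK(u)$ for $t\ge1$. Then Knockout costs at most $C|S|K(u)/\varepsilon^2$. With probability at least $1-e^{-u}$, it returns an item within distance $\varepsilon$ of a best one.*

When the items are tasks, ordered by $x_j$ and at distance $|x_j-x_{j'}|$, a match compares the averages of $\lceil8u/\varepsilon^2\rceil$ probes of each. In this case $K(u)=Cu$.

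**Large gaps** The first test visits every task. It takes an integer $m\ge1$ and a level $\lambda\ge1$.

> **Algorithm 1: Sweep$(m,\lambda)$**
>
> Set $S_0=[d]$. For $t=0,1,\dots$:
> 1. Probe each $j\in S_t$ exactly $(t+1)m$ times. Let $z_j$ be the average multiplied by $\sqrt{(t+1)m/2}$.
> 2. If $\sum_{j\in S_t}(z_j)_+^2\ge16\max(d2^{-t},\lambda)$, accept.
> 3. If $d2^{-t}\le\lambda$, reject. Otherwise set $S_{t+1}=\{j\in S_t:z_j\ge6\}$.

**Lemma 2.** *Sweep uses at most $4dm$ probes. If $x\le0$, it accepts with probability at most $e^{-\lambda}/2$. If $x\ge0$ and $\sum_jmx_j^2\,\mathbf 1\{mx_j^2\ge300\}\ge300\lambda$, it accepts with probability at least $1-e^{-\lambda}$.*

**Moderate gaps** The second test samples tasks at random. It takes levels $1\le\ell\le\lambda$ and a finite family of *brackets* $(m_i,\theta_i)_{i\in I}$, with integers $m_i\ge1$ and $0<\theta_i\le1$. Let $\theta=\min_i\theta_i$. If $I$ is empty, the test rejects at no cost.

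> **Algorithm 2: Scout$(I,\ell,\lambda)$**
>
> 1. Repeat $R=\lceil16\ell\rceil$ times:
>    - For each $i\in I$, draw $m_i$ independent uniform tasks, and run Knockout on them with accuracy $\theta_i/2$ and confidence 3.
>    - Run Knockout on the $|I|$ winners with accuracy $\theta/4$ and confidence 3, and record the resulting task.
> 2. Probe each of the $R$ recorded tasks $\lceil2^{13}\lambda/(R\theta^2)\rceil$ times. Accept if the overall average is at least $\theta/32$.

Scout never needs to be confident about any one task. Under dominance, a badly chosen task cannot cancel the contribution of a good one, so a constant fraction of good tasks is enough. Let $p(t)$ be the fraction of tasks with $x_j\ge t$.

**Lemma 3.** *Scout costs at most $C\big(\ell\sum_im_i/\theta_i^2+(\ell|I|+\lambda)/\theta^2\big)$. If $x\le0$, it accepts with probability at most $e^{-\lambda}/2$. If $x\ge0$ and $\sum_im_i\,p(\theta_i)\ge1$, it accepts with probability at least $1-e^{-\ell}$.*

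**Arbitrary gaps** For $\varepsilon\le1$ and $1\le\ell\le\lambda$, the test Duel$(a,b,\varepsilon,\ell,\lambda)$ accepts if one of the following two tests does.

1. Sweep with $m=\lceil1200\lambda/(d\varepsilon^2)\rceil$, run only if $d\varepsilon^2\le\lambda$.
2. Scout with the brackets $m_i=2\cdot4^i$ and $\theta_i=2^{i-1}\varepsilon$, for all $i\ge0$ such that $\theta_i^2\le\min(1,d\varepsilon^2/\lambda)$.

**Proposition 1.** *Duel costs at most $C(\lambda+\varphi(\ell))/\varepsilon^2$. If $b\succeq a$, it accepts with probability at most $e^{-\lambda}$. If $a\succeq b$ and $\rho(a,b)\ge\varepsilon$, it accepts with probability at least $1-e^{-\ell}$.*

The logarithm of $d$ multiplies $\ell$, which controls missed detections, but not $\lambda$, which controls wrong answers. This explains why the mean and the quantile behave differently.

Selecting $a$ if Duel$(a,b,\varepsilon,u,u)$ accepts, and $b$ otherwise, defines a match between experts with $K=C\varphi$.

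### 4.2 Identification

**Two experts** Sweep and Scout attain both lower bounds of Theorem 3.1.

**Theorem 4.1.** *(i) For every profile $x$, there is a $\delta$-correct algorithm such that $\mathbb E[\tau]\le C\Psi(x)$ and $\tau_\delta\le C\Phi(x)$ on all instances with profile $x$.*

*(ii) There is a single $\delta$-correct algorithm such that, on every instance,*
$$\mathbb E[\tau]\le C\min_{s:\,x_s>0}\frac{(d/s)\log(2d)+L+\log\log(16/x_s)}{x_s^2}.$$

By Theorem 3.2, the factor $\log(2d)$ in (ii) cannot be replaced by one of smaller order.

**Best expert** The next algorithm has a parameter $\ell\ge1$ that controls the probability of a long run. Let $u=\ell+5$.

> **Algorithm 3: Select$(\delta,\ell)$**
>
> Set $S=[n]$. For $r=1,2,\dots$, while $|S|>1$:
> 1. Let $a$ be the output of Knockout$(S,2^{-r},u)$, and set $\lambda_r=u+\log(r^2/\delta)$.
> 2. Remove from $S$ every $b\ne a$ such that Duel$(a,b,2^{-r},u,\lambda_r)$ accepts.
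>
> Return the remaining expert.

To control the mean and the quantile together, we *interleave* independent copies. Copy 1 has parameters $(\delta/2,L+1)$, and copy $k\ge2$ has parameters $(\delta2^{-k},3)$. Copy $k$ makes its queries at the times congruent to $2^{k-1}$ modulo $2^k$. We return the first answer produced.

**Theorem 4.2.** *Interleaved Select is $\delta$-correct. With $H_i=H_{1,i}$, it satisfies*
$$\mathbb E[\tau]\le C\sum_{i\ge2}H_i\Big(\log\frac d\delta+\log\log(16H_i)\Big),\qquad\tau_\delta\le C\sum_{i\ge2}H_i\Big(\varphi(L)+\log\log(16H_i)\Big).$$

Since $\varphi(L)\ge\max(L,\log d)$, the iterated logarithms are absorbed when $H\le e^{d/\delta}$, and both bounds then match Theorem 3.2. For $n=2$, the quantile is then at most $C\log(e+d/L)\,\Phi(x)$ on every instance. We saw in Section 3 that no algorithm has a smaller ratio, up to constants.

**Ranking** The algorithm Rank$(\delta,\ell)$ inserts the experts one at a time into a sorted list, by binary search. To compare $a$ with $b$, it runs Duel$(a,b,2^{-r},u,\lambda_r)$ and Duel$(b,a,2^{-r},u,\lambda_r)$ for $r=1,2,\dots$, where $u=\ell+5$ and $\lambda_r=u+\log(n^2r^2/\delta)$. The first acceptance decides the comparison.

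**Theorem 4.3.** *Interleaved Rank is $\delta$-correct. With $H_i=H_{i,i+1}$, it satisfies*
$$\mathbb E[\tau]\le C\sum_{i<n}H_i\Big(\log\frac{nd}\delta+\log\log(16H_i)\Big),\qquad\tau_\delta\le C\sum_{i<n}H_i\Big(\log n+\varphi(L)+\log\log(16H_i)\Big).$$

This matches Theorem 3.3 when $H\le e^{nd/\delta}$. Although each insertion takes about $\log n$ comparisons, $\log n$ enters only additively, because dominance makes comparisons between distant experts cheap.

## 5 Conclusion

Two questions are left open. For $n\ge3$, our bounds are optimal in the worst case given $H$, but not on every instance, since a task that separates one pair of experts may also separate others. A finer measure of complexity should account for this sharing. We also do not know whether the iterated logarithms of Theorem 4.2 can be refined into a gap entropy, as they can for one task [1, 19].

## References

[1] P. M. Aronow, N. Kallus and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

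[2] R. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 2014.

[3] L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

[4] E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

[5] M. Falahatgar, A. Orlitsky, V. Pichapati and A. T. Suresh. Maximum selection and ranking under noisy comparisons. *ICML*, 2017.

[6] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.

[7] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

[8] J. Haupt, R. Castro and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory*, 2011.

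[9] K. Jamieson, D. Haas and B. Recht. The power of adaptivity in identifying statistical alternatives. *NeurIPS*, 2016.

[10] M. Jedor, J. Louëdec and V. Perchet. Categorized bandits. *NeurIPS*, 2019.

[11] Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

[12] J. Katz-Samuels and K. Jamieson. The true sample complexity of identifying good arms. *AISTATS*, 2020.

[13] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

[14] E. Kaufmann, W. Koolen and A. Garivier. Sequential test for the lowest mean: from Thompson to Murphy sampling. *NeurIPS*, 2018.

[15] L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh and A. Talwalkar. Hyperband: a novel bandit-based approach to hyperparameter optimization. *JMLR*, 2018.

[16] E. M. Saad, V. Thuot and N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.

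[17] E. M. Saad, N. Verzelen and A. Carpentier. Active ranking of experts based on their performances in many tasks. *ICML*, 2023.

[18] M. Simchowitz, K. Jamieson and B. Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.

[19] J. Yao, J. Zhao and X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

## A Proofs of lower bounds

### A.1 Hiding a row

Consider a strategy that makes exactly $N$ queries to a single expert, using a random seed. The events whose probability we bound are determined by the seed and the answers.

Under $\mathbb P_0$ the row is zero. We realize the $i$-th answer as $B_i-B_{i-1}$, where $B$ is a standard Brownian motion independent of the seed. For $t\in(i-1,i]$, let $J_t$ be the task of the $i$-th query. Set
$$N_j(t)=\int_0^t\mathbf 1\{J_s=j\}\,ds,\qquad S_j(t)=\int_0^t\mathbf 1\{J_s=j\}\,dB_s,\qquad U_j(t)=\max\Big(N_j(t),\ \sup_{s\le t}S_j(s)^2\Big).$$
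We omit the time when it equals $N$. The martingale $S_j$ has quadratic variation $N_j$, so Doob's inequality gives
$$\sum_j\mathbb E_0[U_j]\le5N.\tag{1}$$

For a bounded predictable process $g$, let $\mathcal E_t(g)=\exp(\int_0^tg\,dB-\frac12\int_0^tg^2\,ds)$. If the row is $v$, the likelihood ratio of the answers with respect to $\mathbb P_0$ is $Z_v(N)$, where
$$Z_v(t)=\mathcal E_t(v_J)=\exp\sum_j\Big(v_jS_j(t)-\tfrac12v_j^2N_j(t)\Big).$$

Fix a set $D$ of $d'$ tasks, values $y_1\ge\dots\ge y_{d'}\ge0$, an integer $0\le m\le d'/100$, and values $v_j$ for $j\notin D$. Each bijection $\pi:D\to[d']$ defines a row, equal to $y_{\pi(j)}$ on $D$ and to $v_j$ elsewhere. We write $Z_\pi$ and $\mathbb P_\pi$ for its likelihood process and its law.

A pair $(j,k)\in D\times[m]$ is *exposed* at time $t$ if $y_k^2U_j(t)\ge1$. At time $N$, let $F$ be the number of exposed pairs, and let $f$ be the number of tasks that belong to one. Finally, let
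$$\bar y=y_{m+1}+\frac{25}{d'}\sum_{k\le m}y_k.$$
We allow $D=\emptyset$, in which case $\bar y$, $f$, $F$ and $F/d'$ are read as zero.

**Lemma 4.** *There is a predictable process $g$, with $g_t=v_{J_t}$ when $J_t\notin D$ and $0\le g_t\le\bar y$ when $J_t\in D$, such that on the event $\{f\le d'/4\}$,*
$$\frac1{d'!}\sum_\pi Z_\pi(N)\ge\mathcal E_N(g)\,e^{-50F/d'}.$$

*Proof.* The case $D=\emptyset$ is immediate. Otherwise, *ban* each pair at the moment it becomes exposed, one at a time in case of ties. By continuity of $U_j$, a pair that is not yet banned satisfies $y_k^2U_j(t)\le1$.

We work before the first time $\zeta$ at which more than $d'/4$ tasks belong to exposed pairs. Let $\Pi$ be the current set of bijections that use no banned pair. It is nonempty, since the indices $1,\dots,m$ can be put on tasks that belong to no exposed pair. Let $\nu$ be the probability on $\Pi$ proportional to $Z_\pi(t)$. We claim that
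$$\nu(\pi(j)=k)\le25/d'\qquad\text{for all }j\in D,\ k\le m.\tag{2}$$

We may assume that $(j,k)$ is not banned. Take $\pi\in\Pi$ with $\pi(j)=k$. At least $d'-d'/4-m\ge d'/2$ tasks $j'\in D$ satisfy $\pi(j')>m$ and belong to no exposed pair. Exchanging the indices of $j$ and $j'$ gives a bijection $\pi'\in\Pi$. With $y=y_{\pi(j')}\in[0,y_k]$,
$$\log\frac{Z_{\pi'}(t)}{Z_\pi(t)}=(y_k-y)\big(S_{j'}(t)-S_j(t)\big)-\frac{y_k^2-y^2}2\big(N_{j'}(t)-N_j(t)\big)\ge-\frac52,$$
because $y_k^2U_j(t)\le1$ and $y_k^2U_{j'}(t)\le1$. The map $(\pi,j')\mapsto\pi'$ is injective, as $j'$ is the position of $k$ in $\pi'$. Hence $\frac{d'}2e^{-5/2}\,\nu(\pi(j)=k)\le1$, which proves (2).

Now let $W_t=\frac1{d'!}\sum_{\pi\in\Pi}Z_\pi(t)$, so that $W_0=1$. There are finitely many bans. Between them, $dW_t=W_tg_t\,dB_t$, where $g_t$ is the mean under $\nu$ of the entry of the row at $J_t$. By (2), $g_t\le\bar y$ when $J_t\in D$.

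A ban can only occur if $m\ge1$, hence if $d'\ge100$. By (2), it multiplies $W$ by at least $1-25/d'\ge e^{-50/d'}$. After $\zeta$, set $g_t=0$ when $J_t\in D$ and $g_t=v_{J_t}$ otherwise. On $\{f\le d'/4\}$ the time $\zeta$ is not reached, so $W_N\ge\mathcal E_N(g)e^{-50F/d'}$. The full average is at least $W_N$. ∎

**Lemma 5.** *Let $\ell\ge2$, $c_0=10^{-4}$ and $V=\bar y^2N+\sum_{j\notin D}v_j^2\,\mathbb E_0[N_j]$. Suppose that*
$$V\le c_0\ell,\qquad\mathbb E_0[F]\le c_0\ell d',\qquad\mathbb E_0[f]\le c_0d'.$$
*If $\mathbb P_0(A)\ge1/2$, then $\mathbb P_\pi(A)>e^{-\ell}$ for some $\pi$.*

*Proof.* We have $\mathbb E_0\int_0^Ng^2\le V$. By the inequalities of Markov and Chebyshev, each of
$$\int_0^Ng^2\le16V,\qquad\int_0^Ng\,dB\ge-4\sqrt V,\qquad F\le16c_0\ell d',\qquad f\le d'/4$$
fails with probability at most $1/16$. With $\mathbb P_0$-probability at least $1/4$, all four hold together with $A$. By Lemma 4, the average of $\mathbb P_\pi(A)$ is at least
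$$\tfrac14\exp\big(-8V-4\sqrt V-800c_0\ell\big)\ge\tfrac14e^{-0.13\ell}>e^{-\ell}.\qquad∎$$

We will count exposed pairs as follows. If $ky_k^2\le w$ for all $k\le m$, then for every $U\ge0$,
$$\#\{k\le m:y_k^2U\ge1\}\le wU.\tag{3}$$

Finally, let a $\delta$-correct algorithm for the best expert run on the zero matrix, and denote its law by $\mathbb P_0$ as well. Then
$$\mathbb P_0(\tau\le N)\le2\delta\qquad\text{for all }N.\tag{4}$$
Indeed, raise row $i$ to a constant $\eta>0$ and let $\eta\to0$. The law of the first $N$ steps converges to that under $\mathbb P_0$ in total variation. Thus $\mathbb P_0(\tau\le N,\ \text{answer}\ne i)\le\delta$, and we add this inequality for two values of $i$.

When all rows but one are zero, we include the answers from the zero rows in the seed. The queries to the remaining row, truncated or padded to a fixed number, then form a strategy of the above kind.

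### A.2 Two experts

We prove Theorem 3.1. One row is zero and the other is a permutation of $x$. The constant $c$ is chosen small enough.

**Quantile** Let $N=\lfloor c\Phi(x)\rfloor$ and $w=\max_ssx_s^2$, so that $wN\le cdL$. By (4), the event $A=\{\tau>N\}$ has $\mathbb P_0(A)\ge1/2$.

Let $k_0=\lfloor L\rfloor$ if $L\le d/2$, and $k_0=d$ otherwise. In the second case $\lfloor L\rfloor\ge d/3$. In both cases, therefore, $\sum_{s\le k_0}x_s^2\le3\sum_{s\le\min(L,d)}x_s^2$. By averaging over placements, we can put $x_1,\dots,x_{k_0}$ on distinct tasks $j_1,\dots,j_{k_0}$ so that
$$\sum_{s\le k_0}x_s^2\,\mathbb E_0[N_{j_s}]\le\frac Nd\sum_{s\le k_0}x_s^2\le3cL.$$
Let $D$ be the set of the other tasks. If it is empty, Lemma 5 applies with $\ell=L$.

Otherwise $d'\ge d/2$. Take $y_k=x_{k_0+k}$ and $m=\lfloor d'/100\rfloor$. Since $y_k^2\le w/k$,
$$\bar y\le\sqrt{\frac w{m+1}}+\frac{50\sqrt{wm}}{d'}\le15\sqrt{\frac w{d'}},$$
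so $V\le453cL$. By (1) and (3), $\mathbb E_0[F]\le5wN\le10cLd'$. Moreover, $f\le y_1^2\sum_jU_j$ and $y_1^2\le w/L$, so $\mathbb E_0[f]\le10cd'$. Lemma 5 applies again with $\ell=L$.

In both cases, some permutation satisfies $\mathbb P_\pi(\tau>N)>\delta$. Hence $\tau_\delta\ge N+1\ge c\Phi(x)$.

**Mean** Let $N=\lfloor c\Psi(x)\rfloor$, so that $Nx_s^2\le c(d/s+L)$ for all $s$. Take $D=[d]$, $y=x$ and $m=\lfloor d/(100L)\rfloor$. Then $Nx_k^2\le2cd/k$ for $k\le m$, and $Nx_{m+1}^2\le101cL$. Let $w=\max_{k\le m}kx_k^2$, with $w=0$ if $m=0$. It follows that
$$wN\le2cd,\qquad\sqrt N\sum_{k\le m}x_k\le0.3\,d\sqrt{c/L},\qquad\sqrt N\,\bar y\le18\sqrt{cL}.$$

Let $g$ be given by Lemma 4, and let $Q$ have density $\mathcal E_N(g)$ with respect to $\mathbb P_0$. By Cauchy–Schwarz and (4),
$$Q(\tau\le N)^2\le2\delta\,\mathbb E_0[\mathcal E_N(g)^2]\le2\delta e^{\bar y^2N}\le2\delta^{1-324c}\le\tfrac14.$$

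By Girsanov's theorem, $|S_j(t)|\le|\tilde S_j(t)|+\bar yN_j(t)$, where $\tilde S_j$ is a $Q$-martingale with quadratic variation $N_j$. An exposed pair $(j,k)$ therefore satisfies one of
$$x_k^2N_j\ge1,\qquad4x_k^2\sup_t\tilde S_j(t)^2\ge1,\qquad2x_k\bar yN_j\ge1.$$
We count the first two kinds of pairs by (3) and Doob's inequality, and we bound the indicator of the third by $2x_k\bar yN_j$. This gives
$$\mathbb E_Q[F]\le17wN+2\bar yN\sum_{k\le m}x_k\le45cd.$$
Thus $Q(\tau>N,\ F\le d/100)\ge1/2-4500c\ge1/3$.

Since $f\le F$, Lemma 4 shows that the average of $\mathbb P_\pi(\tau>N)$ is at least $e^{-1/2}/3\ge1/5$. For some $\pi$, we get $\mathbb E_\pi[\tau]\ge(N+1)/5\ge c\Psi(x)/5$. ∎

### A.3 Best expert

We prove Theorem 3.2. We first show that for every $\ell\ge2$, one of its instances satisfies
$$\mathbb P(\tau>T)>e^{-\ell},\qquad\text{where }T=\lfloor cnh\varphi(\ell)/4\rfloor.\tag{5}$$

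Under $\mathbb P_0$, some expert receives on average at most $T/n$ of the first $T$ queries. Let $N=\lfloor4T/n\rfloor\le ch\varphi(\ell)$. Let $A$ be the event that $\tau>T$ and that this expert receives at most $N$ of these queries. By (4) and Markov's inequality, $\mathbb P_0(A)\ge1/2$. The event $A$ is determined by the seed and the first $N$ answers of this expert. It remains to find a flat row to which Lemma 5 applies.

If $d\le10^4\ell$, then $\varphi(\ell)\le10\ell$. Take $D=\emptyset$ and the constant row $h^{-1/2}$, for which $V=N/h\le10c\ell$.

If $d>10^4\ell$, let $\kappa=\log(d/\ell)>9$, so that $\varphi(\ell)\le2\ell\kappa$. The interval $[\ell,\sqrt{d\ell}]$ contains at least $\kappa/2$ powers of two, all at most $d/100$. For each such power $s$, take $D=[d]$, $m=s$ and $y_1=\dots=y_s=\sqrt{d/(sh)}$, the other values being zero. The corresponding counts are
$$f_s=\#\{j:U_j\ge sh/d\},\qquad F_s=sf_s.$$
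Summing a geometric series for each task gives $\sum_sF_s\le(2d/h)\sum_jU_j$. By (1),
$$\sum_s\mathbb E_0[F_s]\le10dN/h\le20cd\ell\kappa.$$
Some $s$ therefore has $\mathbb E_0[F_s]\le40cd\ell$. Since $s\ge\ell$, it also has $\mathbb E_0[f_s]\le40cd$. For this $s$,
$$V=\bar y^2N=\frac{625\,sN}{dh}\le1250\,c\ell\kappa e^{-\kappa/2}\le1250\,c\ell.$$
This proves (5).

Taking $\ell=L$ gives the bound on the quantile. Taking $\ell=2$ gives an instance on which $\mathbb E[\tau]$ is at least a constant times $H\log(2d)$.

For the term $HL$ in the mean, let the best row be the constant $h^{-1/2}$. Let $T_i$ be the number of queries to a zero row $i$. Raising this row to $2h^{-1/2}$ changes the correct answer, and each query to it has Kullback–Leibler divergence $2/h$. By the standard change of measure [13, Lemma 1], the expected total divergence is at least $\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}\ge L/2$. Hence $\mathbb E[T_i]\ge hL/4$ for each zero row, and $\mathbb E[\tau]\ge HL/4$. The worse of the two instances gives the theorem. ∎

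### A.4 Ranking

We prove Theorem 3.3. Appendix A.3 only uses matrices with entries in $[0,1/2]$. Given two such experts, add $n-2$ simulated experts with constant rows $\frac12+\frac k{2n}$, for $1\le k\le n-2$. This adds at most $4n^3\le H/2$ to the complexity. The argument of Appendix A.3, for two experts and $h=H/2$, then gives the terms $H\log(d/\delta)$ and $H\varphi(L)$.

It remains to obtain $H\log n$, and we may assume that $n'=\lfloor n/2\rfloor\ge30$. Let $\Delta=\sqrt{n/H}$ and take the constant rows $\Delta,2\Delta,\dots,n\Delta$. They lie in $[0,1]^d$ and have complexity at most $H$. Form $n'$ disjoint consecutive pairs, and exchange the two rows of each pair according to an independent fair bit.

Run the algorithm for at most $N=\lfloor n'\log n'/(4\Delta^2)\rfloor$ steps. Let $T_i$ be the number of queries to pair $i$, and let $\Lambda_i$ be the log-likelihood ratio of its bit. Each such query adds $\pm\Delta^2/2$ and a centered Gaussian of variance $\Delta^2$ to $\Lambda_i$. Therefore
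$$\mathbb E|\Lambda_i|\le\tfrac12\Delta^2\mathbb E[T_i]+\Delta\sqrt{\mathbb E[T_i]}\le\Delta^2\mathbb E[T_i]+\tfrac12.$$
With probability at least $1/2$, the average of the $|\Lambda_i|$ is thus at most $\frac12\log n'+1$.

Given the history, the bits are independent, and any guess of bit $i$ is wrong with probability at least $\frac12e^{-|\Lambda_i|}$. On the above event, these probabilities sum to at least $\sqrt{n'}/(2e)\ge1$, by convexity. Any proposed ranking is then right with conditional probability at most $1/e$. Consequently,
$$\mathbb P(\tau>N)\ge\tfrac12(1-1/e)-\delta>\tfrac15.$$
The same inequality holds for some value of the bits, which bounds both the mean and the quantile. ∎

## B Guarantees of the tests

### B.1 Knockout

We prove Lemma 1. Level $t$ has at most $|S|2^{1-t}$ matches, each of cost at most $8t^5K(u)/\varepsilon^2$. Summing over $t$ gives the cost.

Let $b_t$ be a best item entering level $t$. With probability at least $1-e^{-2tu}$, it has a bye or its match selects an item within distance $\varepsilon/(2t^2)$ of it. The item $b_{t+1}$ lies between $b_t$ and the selected item, so $\rho(b_t,b_{t+1})\le\varepsilon/(2t^2)$. We conclude by the triangle inequality, since $\sum_t1/(2t^2)<1$ and $\sum_te^{-2tu}\le e^{-u}$. ∎

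### B.2 Sweep

We prove Lemma 2. If the test continues after stage $t$, then $36|S_{t+1}|\le16d2^{-t}$. Hence $|S_t|\le d2^{-t}$ at every stage, and the number of probes is at most $\sum_td2^{-t}(t+1)m=4dm$.

Draw in advance the independent scores $z_{j,t}$ of all tasks at all stages. With $\alpha_j=x_j\sqrt{m/2}$, the variable $z_{j,t}-\alpha_j\sqrt{t+1}$ is centered and 1-sub-Gaussian.

Suppose that $x\le0$, and let $b_t=\max(d2^{-t},\lambda)$. Integrating the sub-Gaussian tail gives $\mathbb E\exp((z_{j,t})_+^2/4)\le2$. Stage $t$ therefore accepts with probability at most $2^{b_t}e^{-4b_t}\le e^{-3b_t}$. Read from the last stage backwards, the $b_t$ are at least $\lambda,\lambda,2\lambda,4\lambda,\dots$. The total probability is thus at most $3e^{-3\lambda}\le e^{-\lambda}/2$.

Now suppose that $x\ge0$ satisfies the condition of the lemma. Let $G=\{j:mx_j^2\ge300\}$ and $V=\sum_{j\in G}\alpha_j^2$. Then $\alpha_j\ge12$ on $G$, and $V\ge150\lambda$.

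Call $j\in G$ *unlucky* if $z_{j,t}<\alpha_j\sqrt{t+1}/2$ for some $t$. These events are independent, with probabilities at most $\sum_te^{-(t+1)\alpha_j^2/8}\le2e^{-\alpha_j^2/8}$. By the exponential Markov inequality,
$$\mathbb P\Big(\sum_{j\text{ unlucky}}\alpha_j^2\ge\frac V2\Big)\le e^{-V/32}\prod_{j\in G}\big(1+2e^{-\alpha_j^2/16}\big)\le e^{-V/64}\le e^{-\lambda},$$
where we used $2e^{-\alpha^2/16}\le\alpha^2/64$ for $\alpha\ge12$.

The other tasks of $G$ always score at least 6 and are never discarded. Outside the above event, the statistic of the last stage, if that stage is reached, is at least $V/8\ge16\lambda$. The test therefore accepts. ∎

### B.3 Scout

We prove Lemma 3. The cost follows from Lemma 1. Given the recorded tasks, the final average exceeds its mean by $\theta/32$ with probability at most $e^{-2\lambda}$, and the same holds for downward deviations. If $x\le0$, the test thus accepts with probability at most $e^{-2\lambda}\le e^{-\lambda}/2$.

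Suppose that $x\ge0$ and $\sum_im_i\,p(\theta_i)\ge1$. In each repetition, with probability at least $1-1/e$, some bracket $i$ contains a task with $x_j\ge\theta_i$. If its tournament and the final tournament both succeed, the recorded task has a gap of at least $\theta_i/2-\theta/4\ge\theta/4$. Each repetition therefore records such a task with probability at least $(1-1/e)(1-e^{-3})^2\ge1/2$.

By Hoeffding's inequality, at least $R/4$ repetitions do so, except with probability $e^{-R/8}\le e^{-2\ell}$. Since all gaps are nonnegative, the final average then has mean at least $\theta/16$. The test rejects with probability at most $e^{-2\ell}+e^{-2\lambda}\le e^{-\ell}$. ∎

### B.4 Duel

We prove Proposition 1. When Sweep is run, $dm\le1201\lambda/\varepsilon^2$. Each bracket of Scout has $m_i/\theta_i^2=8/\varepsilon^2$ and $4^i\le4d/\lambda$, so there are at most $C\log(e+d/\ell)$ brackets. Lemmas 2 and 3 give the cost and the bound for $b\succeq a$.

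Suppose that $x\ge0$ and $\|x\|_2^2\ge d\varepsilon^2$. Call a gap *large* if $x_j^2\ge d\varepsilon^2/\lambda$, and *moderate* if it is not large and $x_j\ge\varepsilon/2$. The remaining gaps contribute at most $d\varepsilon^2/4$ to $\|x\|_2^2$.

If the large gaps contribute at least $d\varepsilon^2/4$, then $d\varepsilon^2\le\lambda$, because gaps are at most 1. So Sweep is run. Each large gap has $mx_j^2\ge1200$, and these terms sum to at least $300\lambda$. Lemma 2 applies.

Otherwise, the moderate gaps contribute at least $d\varepsilon^2/2$. Each of them satisfies $\theta_i\le x_j<2\theta_i$ for some bracket $i$, and hence $x_j^2\le m_i\varepsilon^2/2$. Summing over these gaps gives $\sum_im_i\,p(\theta_i)\ge1$, and Lemma 3 applies. ∎

## C Proofs of upper bounds

### C.1 Two experts

We prove Theorem 4.1. Each test is run for both orders of the experts, and the first acceptance gives the answer. An error requires an acceptance in the wrong order.

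**Part (ii)** Let $\kappa=1+\lceil\log_2d\rceil$. In round $r\ge1$, run Scout with $\ell=2$, $\lambda_r=L+2\log r$ and the brackets
$$m_i=2^i,\qquad\theta_i^2=2^{-r}(\kappa m_i+\lambda_r),\qquad0\le i<\kappa,$$
keeping those with $\theta_i\le1$. By Lemma 3, the round costs at most $C2^r$, and the total error probability is at most $\sum_r\delta/(2r^2)\le\delta$.

Fix $s$ with $x_s>0$. Let $r_0$ be the first round such that $2^rx_s^2\ge2\kappa d/s+\lambda_r$. This inequality persists in later rounds, because $\lambda_{r+1}\le2\lambda_r$. Solving it gives
$$2^{r_0}\le Cx_s^{-2}\big(\kappa d/s+L+\log\log(16/x_s)\big).$$
For $r\ge r_0$, the bracket with $d/s\le m_i<2d/s$ has $\theta_i\le x_s$, and so $m_i\,p(\theta_i)\ge1$. Each such round ends the algorithm with probability at least $1-e^{-2}$. Since $2e^{-2}<1$, we obtain $\mathbb E[\tau]\le C2^{r_0}$.

**Part (i)** We let three procedures make queries in turn and return the first answer. A procedure that ends without an answer is dropped. Each errs with probability at most $\delta/3$ on every instance.

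The first procedure is the algorithm of (ii) with parameter $\delta/3$. It ensures that we stop almost surely on every instance.

The second uses an index $s$ that attains $\Psi(x)$. In round $r\ge1$, it runs Scout with the single bracket $(\lceil d/s\rceil,x_s)$, $\ell=1$ and $\lambda=L+r+1$. On an instance with profile $x$, round $r$ costs at most $Cr\Psi(x)$ and answers with probability at least $1-1/e$. Hence $\mathbb E[\tau]\le C\Psi(x)$.

The third is a single test with $\ell=\lambda=L+2$. Let $\Sigma=\sum_{s\le\min(L,d)}x_s^2$.

- If some $s$ has $sx_s^2\ge\Sigma$, take $s$ maximizing $sx_s^2$, and run Scout with the single bracket $(\lceil d/s\rceil,x_s)$.
- Otherwise, run Sweep with $m=\lceil600\lambda/\Sigma\rceil$. As $\Sigma\le\lambda$, we have $m\le601\lambda/\Sigma$. The terms of $\Sigma$ below $\Sigma/(2\lambda)$ sum to at most $\Sigma/2$, so the condition of Lemma 2 holds.

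In both cases the test costs at most $C\Phi(x)$. On an instance with profile $x$, it answers with probability at least $1-\delta$. Hence $\tau_\delta\le C\Phi(x)$. ∎

### C.2 Interleaving

We show below that Select$(\delta,\ell)$ and Rank$(\delta,\ell)$ return a wrong answer with probability at most $\delta$, and that
$$\mathbb P\big(\tau>T(\delta,\ell)\big)\le\delta+e^{-\ell},\qquad T(\delta,\ell)=C\sum_iH_i\Big(\log\frac1\delta+\varphi(\ell)+\beta+\log\log(16H_i)\Big).\tag{6}$$
Here $\beta=0$ for Select and $\beta=\log n$ for Rank.

This implies Theorems 4.2 and 4.3. The error probabilities of the copies sum to at most $\delta$. Copy 1 stops by time $2T(\delta/2,L+1)$, except with probability $\delta/2+\delta/e\le\delta$, which bounds the quantile.

Independently of the others, each copy $k\ge2$ stops by time $2^kT(\delta2^{-k},3)\le k2^kT(\delta,3)$ with probability at least $7/8$. Considering the first copy that does so gives
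$$\mathbb E[\tau]\le\sum_{k\ge2}8^{2-k}\,k2^k\,T(\delta,3)\le CT(\delta,3).$$
In particular, the interleaved algorithm stops almost surely. Since $\varphi(3)\le C\log(d/\delta)$, the bound on the mean follows.

In both proofs of (6), we write $\gamma_r=4^r(\lambda_r+\varphi(u))$ and $\eta=2e^{-u}$. Since $u=\ell+5\ge6$, we have $4\le\gamma_{r+1}/\gamma_r\le5$. Therefore, for every $r_0$,
$$\sum_{r\le r_0}\gamma_r\le2\gamma_{r_0},\qquad\sum_{v\ge1}\eta^v\gamma_{r_0+v}\le e^{-\ell}\gamma_{r_0}.\tag{7}$$

### C.3 Best expert

By Proposition 1, expert 1 is ever removed with probability at most $\sum_re^{-\lambda_r}\le\delta$. This bounds the error probability.

By Lemma 1 and Proposition 1, round $r$ costs at most $C(|S|-1)\gamma_r$. As long as expert 1 is present, we charge $\gamma_r$ to each other expert that starts the round in $S$.

For $i\ge2$, let $r_i$ be the first round with $2^{1-r}\le\rho(1,i)$. Then $4^{r_i}\le16H_i$. Suppose that 1 and $i$ both start a round $r\ge r_i$. With conditional probability at least $1-e^{-u}$, the champion $a$ satisfies $\rho(1,a)\le2^{-r}$. In this case $a\succeq i$ and $\rho(a,i)\ge2^{-r}$, so the duel removes $i$ with probability at least $1-e^{-u}$.

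Expert $i$ is therefore charged in round $r_i+v$ with probability at most $\eta^v$. By (7) and Markov's inequality, the total charge exceeds $3\sum_i\gamma_{r_i}$ with probability at most $e^{-\ell}$. Since $r_i\le\log(16H_i)$, this proves (6). ∎

### C.4 Ranking

At each step of a binary search, we compare the new expert with the $\lceil q/2\rceil$-th of the $q$ remaining list elements. Let $\mathcal C$ be the set of pairs of ranks $i<j$ that are compared when all comparisons are correct. This set is determined by the instance.

**Lemma 6.** *For every $k<n$,*
$$\sum_{(i,j)\in\mathcal C:\ i\le k<j}\frac1{(j-i)^2}\le48.$$

*Proof.* Let $W$ be a set of at most $w$ consecutive ranks. Suppose that one binary search visits two elements of $W$, the later one when $q$ list elements remain. The earlier one is outside the remaining interval, so at least $\lceil q/2\rceil-1$ elements lie between the two. They all belong to $W$, and hence $q\le2w$.

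Since $q$ is at least halved at each step, one search visits at most $\log_2w+3$ elements of $W$. Each pair of $\mathcal C$ inside $W$ arises from the insertion of one of its members. There are thus at most $w(\log_2w+3)$ such pairs.

The pairs with $i\le k<j$ and $2^v\le j-i<2^{v+1}$ lie in a set of at most $2^{v+2}$ consecutive ranks. The sum is therefore at most $\sum_{v\ge0}2^{v+2}(v+5)4^{-v}=48$. ∎

Draw in advance an independent run of the comparison for each pair of $\mathcal C$. By Proposition 1, one of these runs gives a wrong result with probability at most $n^2\sum_re^{-\lambda_r}\le\delta$. Otherwise, Rank performs exactly these runs and is correct.

For $(i,j)\in\mathcal C$, let $r_{ij}$ be the first round with $2^{-r}\le\rho(i,j)$. The comparison reaches round $r_{ij}+v$ with probability at most $\eta^v$. By (7) and Markov's inequality, except with probability $e^{-\ell}$, the total cost of these runs is at most
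$$C\sum_{(i,j)\in\mathcal C}H_{i,j}\,\omega(H_{i,j}),\qquad\text{where }\omega(t)=\log\frac n\delta+\varphi(\ell)+\log\log(16t).$$

The vectors $\mu^k-\mu^{k+1}$ are nonnegative, so $\rho(i,j)^2\ge\sum_{i\le k<j}\rho(k,k+1)^2$. This gives $H_{i,j}\le H_k$ for $i\le k<j$. By the inequality between harmonic and arithmetic means, it also gives $H_{i,j}\le(j-i)^{-2}\sum_{i\le k<j}H_k$. As $\omega$ is increasing, Lemma 6 yields
$$\sum_{(i,j)\in\mathcal C}H_{i,j}\,\omega(H_{i,j})\le\sum_{(i,j)\in\mathcal C}\frac1{(j-i)^2}\sum_{i\le k<j}H_k\,\omega(H_k)\le48\sum_{k<n}H_k\,\omega(H_k).$$
This proves (6). ∎
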